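\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{condition}{\bf Assumption}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{problem}{\bf Problem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{\Large Exponential Nash Equilibrium Seeking in Strongly Monotone Games under DoS Attacks of Any Frequency and Any Duration Ratio Below One}
\author{Claude}
\date{Autonomous unpublished manuscript}
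\maketitle

\begin{abstract}
This paper studies distributed Nash equilibrium (NE) seeking in $N$-player games with a strongly monotone and Lipschitz pseudo-gradient, on a strongly connected digraph whose channels are jammed by Denial-of-Service (DoS) attacks. Feng and Hu proved exponential convergence under a bound on the attack frequency and a duration bound that confines the attacks to less than $1/(N+1)$ of the time. We remove the first bound and relax the second to any fraction below one. It is enough that a player holds its estimate whenever one of its own incoming channels is jammed. No state is added, every gain of at least ten times the Feng--Hu threshold works, and no attack can enlarge the largest squared error by more than a factor $1.4$. If the duration is bounded only channel by channel, then $m$ stored estimates suffice, where $m$ is the least number of edges in a strongly connected spanning subgraph. Among consensus--gradient designs with nonnegative weights operated at high gain, fewer do not suffice once the condition number of the game may exceed $\sqrt2$. With $N^2$ stored estimates, one fixed gain gives uniform exponential convergence whenever the duration is bounded on every cut, and this condition is necessary for all designs in the class.
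\end{abstract}

\section{Introduction}

Non-cooperative games model networks of self-interested decision makers, such as consumers on a power grid or competing producers. When a player cannot observe the others, it has to estimate their actions from the messages of its neighbors. An adversary who blocks these messages makes the players act on outdated estimates, and this can destabilize the search for a Nash equilibrium (NE).

\textit{Literature review:} the basic continuous-time algorithms combine consensus with gradient play \cite{YeHu,GP}. Feng and Hu \cite{FH} analyzed the dynamics of \cite{GP} on digraphs under Denial-of-Service (DoS) attacks, with frequency and duration constraints of the kind used in \cite{DT}. They offset the growth of a Lyapunov function during attacks against its decay between attacks. Dwell-time and time-ratio constraints also appear in \cite{Wang}, and \cite{Zhai} requires a communication ratio above a threshold determined by the game and the gain. The quantized scheme of \cite{FYXX} holds its states during a DoS signal common to the network and attains the maximum resilience for that model. For switching networks, linear convergence is known with doubly stochastic weights \cite{BG}. He and Huang obtained exponential convergence on jointly strongly connected digraphs \cite{HeHuang}. The admissible gain of that approach is computed from a Lyapunov function of the switching estimator \cite[Theorem~2 and Remark~4]{Huang}, so it depends on the switching signal, which here is the attack.

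If all players stop and restart together, holding the states only reparametrizes time. The difficulty is that an attack on one channel is seen by one receiver, while the other players keep moving. The problem is then one of total asynchrony, whose classical theory requires contraction in a block-maximum norm \cite{BT}. For gradient play this is a diagonal dominance condition, which strong monotonicity does not imply. Parameters independent of the asynchrony are known for decentralized gradient descent on convex costs \cite{Wu}, where each local gradient step is nonexpansive. In a game, the step of a single player can be expansive however small it is.

This paper shows that consensus-based gradient play nevertheless tolerates arbitrary local pauses. For strongly monotone Lipschitz games on strongly connected digraphs, the contributions are as follows. In each of them the gain is chosen without knowledge of the attack.
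\begin{enumerate}
\item If each player pauses while one of its incoming channels is jammed, the conclusion of \cite[Theorem~1]{FH} holds for any attack frequency and any duration ratio below one (Theorem~\ref{th1}). The exponent is asymptotically exact for this algorithm as the gain grows.
\item For durations bounded channel by channel, we find the exact number of estimates that a consensus--gradient design with nonnegative weights must store in order to work at high gain, when condition numbers above $\sqrt2$ are allowed (Theorem~\ref{th2}). One estimate per player is enough exactly when the digraph is Hamiltonian.
\item With $N$ estimates per player, uniform exponential convergence holds if and only if the duration is bounded on every cut (Theorem~\ref{th3}). At this cost in memory, a single gain serves all the jointly strongly connected networks of \cite{HeHuang,Huang}.
\end{enumerate}
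The proofs use the standard duality between averaging and random walks, together with the Poisson equation method of stochastic approximation \cite{BMP}. Along the walk, the dynamics resemble Markov chain block coordinate descent \cite{Sun}. The new ingredient is Proposition~\ref{key}, which controls such a process when the game is nonlinear and has no potential, and the adversary sets the pace of every player.

Section II collects preliminaries and Section III formulates the problem. Section IV contains the algorithms and proofs. Section V gives worked examples, and Section VI concludes.

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $1_N$ for the all-ones vector, $e_l$ for the $l$th unit vector and $\ind{\cdot}$ for an indicator. The symbol $|\cdot|$ denotes the Lebesgue measure of a set of times and the cardinality of a finite set.

\subsection{Convex Analysis}
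A map $F:\mathbb R^n\to\mathbb R^n$ is $\varepsilon$-strongly monotone if $(x-y)^T(F(x)-F(y))\ge\varepsilon\|x-y\|^2$ for all $x,y$. It is $\iota$-Lipschitz if $\|F(x)-F(y)\|\le\iota\|x-y\|$ for all $x,y$. A map with both properties and $\varepsilon>0$ has exactly one zero, and its condition number $\iota/\varepsilon$ is at least one.

\subsection{Graph Theory}
Let $\cG=(\cV,\cE)$ be a digraph without loops on $\cV=\{1,\dots,N\}$, $N\ge2$. An edge $(j,i)$ is a channel on which $i$ receives from $j$, and it has weight $\bar a_{ij}>0$. Put $\mathcal N_i=\{j:(j,i)\in\cE\}$ and $\bar a_{ij}=0$ for $j\notin\mathcal N_i$. The Laplacian $L$ of nonnegative weights $w_{ij}$ is given by $(Lh)_i=\sum_jw_{ij}(h_i-h_j)$.

\begin{condition}\label{A1}
$\cG$ is strongly connected.
\end{condition}

We use three standard facts. The Laplacian $L$ of a strongly connected digraph has rank one less than its order, and $e^{-Lt}$ tends to a matrix whose rows all equal a positive probability vector $\mu^T$ with $\mu^TL=0$. For such $L$, the matrix $-(L+S)$ is Hurwitz whenever $S\ne0$ is diagonal and nonnegative. For any Laplacian, a principal submatrix of $-L$ is Hurwitz if from each of its indices a chain of positive weights leads out of its index set.

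Let $\omega$ be the vector $\mu$ for the weights $\bar a_{ij}$. As in \cite{FH}, put $a_{ij}=\omega_i\bar a_{ij}$. These weights are balanced, that is, their Laplacian $\cL$ satisfies $1_N^T\cL=0$. Let $\lambda_2>0$ be the second smallest eigenvalue of $(\cL+\cL^T)/2$.

\begin{lemma}\label{poisson}
For each $l\in\cV$ there is a unique $h_l\perp1_N$ with $\cL h_l=e_l-1_N/N$. Moreover, $\Gamma_{\cG}:=\max_l\|h_l\|\le1/\lambda_2$.
\end{lemma}
\begin{IEEEproof}
The kernel of $\cL$ is spanned by $1_N$ and its range is $1_N^\perp$. Also $\lambda_2\|h_l\|^2\le h_l^T\cL h_l=h_l^Te_l\le\|h_l\|$.
\end{IEEEproof}

Let $m(\cG)$ be the least number of edges of a strongly connected spanning subgraph of $\cG$. The union of an in-tree and an out-tree with a common root shows that $m(\cG)\le2N-2$. Also $m(\cG)\ge N$, with equality exactly when $\cG$ has a Hamiltonian cycle.

\section{Problem Formulation}

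\subsection{Non-cooperative Game over Networks}
Player $i$ chooses $x_i\in\mathbb R^{n_i}$ to minimize $J_i(x_i,x_{-i})$. Let $n=\sum_in_i$, let $F_i=\nabla_iJ_i$, and let $F=\mathrm{col}(F_1,\dots,F_N)$ be the pseudo-gradient. An NE is a profile at which no player can lower its cost alone.

\begin{condition}\label{A2}
Each $J_i$ is convex and differentiable in $x_i$.
\end{condition}
\begin{condition}\label{A3}
$F$ is $\varepsilon$-strongly monotone and $\iota$-Lipschitz, with $\varepsilon>0$.
\end{condition}

The zero $x^*$ of $F$ is then the unique NE. Let $\mathcal R_i$ be the matrix with $\mathcal R_ix=x_i$, and put
\[
G_i(x)=\mathcal R_i^TF_i(x),\qquad \kappa_0=\iota^2/\varepsilon+\iota .
\]
The gain condition of \cite[Theorem~1]{FH} is $\kappa>\kappa_0/\lambda_2$.

\subsection{DoS Attack Model}
An attack is a measurable signal $\sigma:[0,\infty)\to\{0,1\}^{\cE}$, where $\sigma_{ij}(t)=0$ means that the channel from $j$ to $i$ is jammed. Each directed channel can be jammed separately. As in \cite{FH}, a player knows which of its incoming channels are jammed. Let $\Xi_s(t_0,t)$ be the set of times in $[t_0,t]$ at which no channel is jammed. Nothing is assumed about the attack frequency.

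\begin{definition}[Attack Duration]\label{dur}
A set of times $\Xi$ has bounded duration if there are $T_0\ge0$ and $T_a>1$ such that
\begin{equation}\label{eq:dur}
|\Xi\cap[t_1,t_2]|\le T_0+(t_2-t_1)/T_a\quad\text{for all }t_2\ge t_1\ge0 .
\end{equation}
We call $1/T_a$ the duration ratio. An attack is called network-, player-, channel- or cut-bounded if the following sets have bounded duration:
\begin{itemize}
\item \textit{network-bounded:} the times at which some channel is jammed;
\item \textit{player-bounded:} for each player, the times at which some channel entering it is jammed;
\item \textit{channel-bounded:} for each channel, the times at which it is jammed;
\item \textit{cut-bounded:} for each $\emptyset\ne S\subsetneq\cV$, the times at which all channels from $\cV\setminus S$ to $S$ are jammed.
\end{itemize}
\end{definition}

Under Assumption~\ref{A1} each property implies the next. The first is the duration model of \cite{FH}. Each property involves finitely many sets, so we may use common constants $T_0,T_a$. Every interval of length
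\begin{equation}\label{Delta}
\Delta=(1+T_0)/(1-1/T_a)>1
\end{equation}
then contains at least one unit of time outside each of these sets.

\subsection{Main Objective}
\begin{definition}[Consensus--Gradient Design]\label{design}
A design consists of a finite set $\cU$ of registers, an owner map $o$ from $\cU$ onto $\cV$, and nonnegative functions $q_{uv}(\sigma)$ and $s_u(\sigma)$. We require $q_{uv}(\sigma)=0$ unless $o(u)=o(v)$ or there is an open channel from $o(v)$ to $o(u)$. With gain $\kappa>0$, register $u$ stores an estimate $z^u\in\mathbb R^n$ of $x^*$ that obeys
\begin{equation}\label{sys}
\dot z^u=\kappa\sum_{v\in\cU}q_{uv}\,(z^v-z^u)-s_u\,G_{o(u)}(z^u),
\end{equation}
with the coefficients evaluated at $\sigma(t)$. The action of player $i$ is the $i$th block of a fixed convex combination of its registers.
\end{definition}

Carath\'eodory solutions of (\ref{sys}) exist globally and are unique, since the right side is globally Lipschitz. Put $V(t)=\max_u\|z^u(t)-x^*\|^2$.

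\begin{problem}
Find a design and a gain, both independent of the attack, with the following property. For every attack in a given class of Definition~\ref{dur} there are $C,\eta>0$ such that
\begin{equation}\label{UEC}
V(t)\le Ce^{-\eta(t-t_0)}V(t_0)\quad\text{for all }t\ge t_0\ge0\text{ and all states at }t_0 .
\end{equation}
\end{problem}

\begin{remark}\label{rem:FH}
Up to the choice of norm, the uniform exponential convergence (\ref{UEC}) is the conclusion of \cite[Theorem~1]{FH}. Besides a frequency bound, that theorem needs $1/T_a<\lambda_a/(\lambda_a+\lambda_b)$. The diagonal entries of its matrices $Q_a$ and $Q_b$ give $\lambda_a\le2\varepsilon/N$ and $\lambda_b\ge2\iota$. It therefore covers only $1/T_a<\varepsilon/(\varepsilon+N\iota)\le1/(N+1)$.
\end{remark}

\subsection{Motivating Example}
A better analysis of the algorithm in \cite{FH} cannot give every $T_a>1$. During an attack, that algorithm continues gradient play and runs consensus with unit weights on the surviving channels. Let players $1$ and $2$ each be linked in both directions to player $3$, and let
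\[
J_1=\tfrac12x_1^2+4x_1x_2,\qquad J_2=\tfrac12x_2^2-4x_1x_2,\qquad J_3=\tfrac12x_3^2 .
\]
We follow the estimates of $(x_1,x_2)$. If player $2$ is cut off, the estimates of players $1$ and $3$ tend to a point $(-4p,p)$, and that of player $2$ tends to a point $(q,4q)$. If player $1$ is cut off next, players $2$ and $3$ tend to $(q',4q')$ with $q'=(q-4p)/2$. Cutting off player $2$ again replaces $p$ by $p'=(p+4q')/2$.

The linear map $(p,q)\mapsto(p',q')$ has trace $-3$, so its spectral radius exceeds one. By continuity, this persists for long finite attacks separated by short attack-free intervals. Hence, for every gain, some periodic network-bounded attack of arbitrarily low frequency makes that algorithm diverge.

\section{Attack-Resilient Distributed NE Seeking}

\subsection{Algorithm Design}
Player $i$ stores one estimate $\bx^i\in\mathbb R^n$, plays $x_i=\mathcal R_i\bx^i$, and runs
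\begin{equation}\label{alg1}
\dot\bx^i=s_i(t)\Big[-G_i(\bx^i)-\kappa\sum_{j\in\mathcal N_i}a_{ij}(\bx^i-\bx^j)\Big],\qquad s_i(t)=\prod_{j\in\mathcal N_i}\sigma_{ij}(t).
\end{equation}
Without attacks this is the algorithm of \cite{FH}. A player with a jammed incoming channel holds its estimate and continues to transmit it. It needs no information about attacks elsewhere. Law (\ref{alg1}) is the design with $\cU=\cV$ and $q_{ij}=s_ia_{ij}$.

The reason for the rule is as follows. If we trace an estimate backward in time through the players that contributed to it, we obtain a random walk on $\cG$. Under (\ref{alg1}) the attacker can delay this walk. It cannot change the law of the sequence of players visited, or of the amount of gradient play done at each visit.

\subsection{Stability Analysis with an Exponential Convergence Rate}
We first treat (\ref{sys}) with arbitrary bounded measurable coefficients $q_{uv}(t),s_u(t)\ge0$. Fix $t\ge t_0$ and $u\in\cU$, and put $T=t-t_0$. The \textit{backward walk} $(X_r)_{0\le r\le T}$ is the Markov chain on $\cU$ that starts at $u$ and jumps from $v$ to $w$ at rate $\kappa q_{vw}(t-r)$. Its \textit{clock} is
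\[
\tau_r=\int_0^rs_{X_{r'}}(t-r')\,dr' .
\]

\begin{proposition}\label{key}
Let Assumption~\ref{A3} hold. Let $\pi$ map $\cU$ onto $\cV$, with $\pi(v)=o(v)$ whenever $s_v\not\equiv0$. Suppose there are time-independent functions $h_l:\cU\to\mathbb R$ and a number $\Gamma>0$ such that, for all $l\in\cV$, all $v\in\cU$ and at all times,
\begin{equation}\label{P}
\sum_wq_{vw}\big(h_l(v)-h_l(w)\big)=s_v\Big(\ind{\pi(v)=l}-\frac1N\Big),\qquad
\sum_{i\in\cV}\ \max_{w:\pi(w)=i}h_l(w)^2\le\Gamma^2 .
\end{equation}
Let $\kappa=k\Gamma\kappa_0$ with $k\ge10$, and put
\begin{equation}\label{const}
\lambda=\frac{2\varepsilon}{N}\Big(1-\frac6k\Big),\qquad \varsigma=\Big(1-\frac3{2k}\Big)^{-2}<1.4 .
\end{equation}
Then every solution of (\ref{sys}) satisfies
\begin{equation}\label{keybound}
\|z^u(t)-x^*\|^2\le\varsigma\,\EE\big(e^{-\lambda\tau_T}\big)\,V(t_0).
\end{equation}
\end{proposition}

\begin{IEEEproof}
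Translate so that $x^*=0$. Put $\gamma=\Gamma/\kappa=\varepsilon/(k\iota(\iota+\varepsilon))$ and $\Lambda=N\lambda\le2\varepsilon$. Since $\varepsilon\le\iota$,
\begin{equation}\label{small}
\gamma\varepsilon\le\gamma\iota\le\frac1{2k},\qquad \gamma(2\iota+\varepsilon)^2=\gamma\big(4\iota(\iota+\varepsilon)+\varepsilon^2\big)\le\frac{9\varepsilon}{2k}.
\end{equation}
We proceed in four steps.

\textbf{Step i): dynamics along the walk.}
Let $I_r=\pi(X_r)$, $Y_r=z^{X_r}(t-r)$ and $H^l_r=h_l(X_r)/\kappa$. Between jumps, $dY_r/dr=-\dot z^{X_r}(t-r)$. The compensator of the jumps of $Y$ cancels the consensus term of (\ref{sys}). With (\ref{P}) this gives
\begin{equation}\label{mart}
dY=G_I(Y)\,d\tau+d(\text{martingale}),\qquad dH^l=-\Big(\ind{I=l}-\frac1N\Big)d\tau+d(\text{martingale}).
\end{equation}
Define a smoothed copy $W$ of $Y$ by
\[
dW=\nu D\,d\tau,\qquad D=Y-W,\qquad W_0=Y_0,\qquad \nu=\frac1{\sqrt2\,\gamma}.
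\]
All these processes are bounded on $[0,T]$, and the paths of $W$ are uniformly Lipschitz. The martingale terms below therefore have mean zero. For a process $f$ write
\[
\av f=\EE\int_0^Te^{-\lambda\tau_r}f_r\,d\tau_r,\qquad [f]=\EE\big(e^{-\lambda\tau_T}f_T\big).
\]
Define nonnegative numbers $A,B,\beta,R$ by
\[
A^2=\av{\|W\|^2}/N,\qquad B^2=\av{\|D\|^2},\qquad \beta=\|Y_0\|^2+[\|W\|^2],\qquad R=\Lambda A^2+\beta .
\]
Let $\Phi=2W^TY-\|W\|^2=\|W\|^2+2W^TD$. By (\ref{mart}), its drift is $(2\nu\|D\|^2+2W^TG_I(Y))\,d\tau$. Since $N\ge2$, we have $\lambda\av\Phi\le\Lambda A^2+2\Lambda AB/\sqrt N\le\Lambda A^2+2\sqrt2\,\varepsilon AB$. The product rule for $e^{-\lambda\tau}\Phi$ thus gives
\begin{equation}\label{energy}
[\Phi]-\|Y_0\|^2\ge\frac{\sqrt2}{\gamma}B^2+2\av{W^TG_I(Y)}-\Lambda A^2-2\sqrt2\,\varepsilon AB .
\end{equation}

\textbf{Step ii): averaging over the players.}
Put $\psi_l=\mathrm{col}(\mathcal R_lW,\,F_l(W)/\iota)$. Since $F$ is $\iota$-Lipschitz and $F(0)=0$, the paths of $\psi_l$ are absolutely continuous, and we can write $d\psi_l=\psi_l'\,d\tau$ with
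\begin{equation}\label{psi}
\sum_l\|\psi_l\|^2\le2\|W\|^2,\qquad \sum_l\|\psi_l'\|^2\le2\nu^2\|D\|^2=\|D\|^2/\gamma^2 .
\end{equation}
Let $M_l=\max_i\av{\ind{I=i}\|\psi_l\|^2}$ and $M=(\sum_lM_l)^{1/2}$. The second part of (\ref{P}) gives $|H^i|\le\gamma$. Splitting according to the value of $I$, it also gives $\av{(H^i)^2\|\psi_l\|^2}\le\gamma^2M_l$.

Let $f$ be either $\|\psi_l\|^2$ or $2W^TG_l(W)/\iota$. Each is a quadratic form in $\psi_l$ whose symmetric matrix has norm one. Hence $|f|\le\|\psi_l\|^2$, and $df=f'd\tau$ with $|f'|\le2\|\psi_l\|\|\psi_l'\|$. By (\ref{mart}) and the product rule for $e^{-\lambda\tau}H^if$,
\[
\av{(\ind{I=i}-\tfrac1N)f}=\av{H^i(f'-\lambda f)}+H_0^if_0-[H^if].
\]
The Cauchy--Schwarz inequality now gives, for every $i$,
\begin{equation}\label{avg}
\big|\av{(\ind{I=i}-\tfrac1N)f}\big|\le E_l:=2\gamma\big(M_l\av{\|\psi_l'\|^2}\big)^{1/2}+\gamma\Big(\lambda\av{\|\psi_l\|^2}+\|\psi_l(0)\|^2+[\|\psi_l\|^2]\Big).
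\end{equation}
By (\ref{psi}) and Cauchy--Schwarz over $l$,
\begin{equation}\label{sumE}
\sum_lE_l\le2MB+2\gamma R .
\end{equation}

\textbf{Step iii): use of monotonicity.}
Take $f=\|\psi_l\|^2$ in (\ref{avg}), maximize over $i$, and sum over $l$. With $\Sigma=(2A^2+2\gamma R)^{1/2}$, this gives $M^2\le\Sigma^2+2MB$. Therefore
\begin{equation}\label{M}
M\le\Sigma+2B .
\end{equation}
Next take $f=2W^TG_l(W)/\iota$ and $i=l$, and sum over $l$. Since $\sum_lW^TG_l(W)=W^TF(W)\ge\varepsilon\|W\|^2$, we get $2\av{W^TG_I(W)}\ge2\varepsilon A^2-\iota\sum_lE_l$. Furthermore $|W^T(G_I(Y)-G_I(W))|\le\iota\|\mathcal R_IW\|\|D\|$ and $\av{\|\mathcal R_IW\|^2}\le M^2$. With (\ref{sumE}) it follows that
\begin{equation}\label{mono}
2\av{W^TG_I(Y)}\ge2\varepsilon A^2-4\iota MB-2\gamma\iota R .
\end{equation}

\textbf{Step iv): conclusion.}
Insert (\ref{mono}), (\ref{M}) and $\sqrt2A\le\Sigma$ into (\ref{energy}):
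\[
[\Phi]-\|Y_0\|^2\ge(2\varepsilon-\Lambda)A^2+\Big(\frac{\sqrt2}\gamma-8\iota\Big)B^2-2(2\iota+\varepsilon)\Sigma B-2\gamma\iota R .
\]
By (\ref{small}), the coefficient of $B^2$ is at least $(\sqrt2-4/k)/\gamma\ge1/\gamma$. The two terms containing $B$ thus sum to at least $-\gamma(2\iota+\varepsilon)^2\Sigma^2\ge-(9\varepsilon/k)(A^2+\gamma R)$.

Put $c=3/(2k)$. We have $2\varepsilon-\Lambda=12\varepsilon/k$ and $2\gamma\iota+9\gamma\varepsilon/k\le1/k+9/(2k^2)\le c$. Hence
\[
[\Phi]-\|Y_0\|^2\ge\frac{3\varepsilon}kA^2-c(\Lambda A^2+\beta)\ge-c\beta .
\]
By the definitions of $\Phi$ and $\beta$, and by maximizing over $W$,
\[
(1-c)\|Y_0\|^2\le\big[2W^TY-(1-c)\|W\|^2\big]\le\frac{[\|Y\|^2]}{1-c}.
\]
Since $Y_0=z^u(t)$ and $\|Y_T\|^2\le V(t_0)$, this is (\ref{keybound}).
\end{IEEEproof}

The attack enters (\ref{keybound}) only through the clock, which the next lemma estimates.

\begin{lemma}\label{clock}
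Let $\lambda>0$, and suppose that $\kappa\sum_wq_{vw}\le d\,s_v$ for all $v$ at all times. Let $\vartheta>0$ solve $\vartheta+d(e^\vartheta-1)=\lambda$. If $[t_0,t]$ contains $p$ non-overlapping intervals on each of which every $s_v$ has integral at least one, then $\EE e^{-\lambda\tau_T}\le e^{-\vartheta p}$.
\end{lemma}
\begin{IEEEproof}
Let $Z_r$ count the jumps of the walk. During each of the $p$ intervals, either the walk jumps or the clock gains at least one. Thus $p\le Z_T+\tau_T$. The jump intensity is at most $d$ times the rate of the clock, so $\exp(\vartheta Z_r-d(e^\vartheta-1)\tau_r)$ is a supermartingale. Therefore $e^{\vartheta p}\,\EE e^{-\lambda\tau_T}\le\EE\exp(\vartheta Z_T+(\vartheta-\lambda)\tau_T)\le1$.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{th1}
Let Assumptions~\ref{A1}--\ref{A3} hold, and let $\kappa=k\Gamma_{\cG}\kappa_0$ with $k\ge10$. Every $\kappa\ge10\kappa_0/\lambda_2$ is of this form. With $\lambda,\varsigma$ from (\ref{const}), law (\ref{alg1}) has the following properties.

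(1) For every attack and all $t\ge t_0\ge0$,
\begin{equation}\label{main}
V(t)\le\varsigma\,e^{-\lambda|\Xi_s(t_0,t)|}\,V(t_0).
\end{equation}
In particular, for a network-bounded attack with any $T_0\ge0$ and any $T_a>1$, estimate (\ref{UEC}) holds with $C=\varsigma e^{\lambda T_0}$ and $\eta=\lambda(1-1/T_a)$.

(2) Estimate (\ref{UEC}) holds for every player-bounded attack, even if some channel is jammed at every instant.

(3) If $\int_0^\infty s_i(t)\,dt=\infty$ for every $i$, then every $\bx^i(t)$ tends to $x^*$.
\end{theorem}

\begin{IEEEproof}
Let $\pi$ be the identity and take $h_l$ from Lemma~\ref{poisson}. Multiplying the $i$th row of $\cL h_l=e_l-1_N/N$ by $s_i(t)$ gives (\ref{P}), with $\Gamma=\Gamma_{\cG}$. So (\ref{keybound}) holds.

On $\Xi_s(t_0,t)$ all $s_i$ equal one, so $\tau_T\ge|\Xi_s(t_0,t)|$ on every path. This proves (\ref{main}), and (\ref{eq:dur}) gives the rest of (1). Lemma~\ref{clock} applies with $d=\kappa\max_i\sum_ja_{ij}$. In case (2) we may take $p=\lfloor(t-t_0)/\Delta\rfloor$, with $\Delta$ from (\ref{Delta}). In case (3) we may let $p\to\infty$ as $t\to\infty$.
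\end{IEEEproof}

\begin{remark}
The range $T_a>1$ cannot be enlarged, since $T_a=1$ permits a permanent blackout. Also, for no gain can $\lambda$ in (\ref{main}) be replaced by a number above $2\varepsilon/N$. To see this, take scalar actions, $F(x)=\varepsilon x$, no attack, and $\bx^i(0)=e_1$ for all $i$. The first components $\xi_i$ of the estimates stay positive and obey $\dot\xi=-(\kappa\cL+\varepsilon e_1e_1^T)\xi$. Since the weights are balanced,
\[
\frac d{dt}\sum_i\ln\xi_i=\kappa\sum_{i,j}a_{ij}\Big(\frac{\xi_j}{\xi_i}-1\Big)-\varepsilon\ge\kappa\sum_{i,j}a_{ij}\ln\frac{\xi_j}{\xi_i}-\varepsilon=-\varepsilon .
\]
Hence $V(t)\ge e^{-2\varepsilon t/N}V(0)$.
\end{remark}

The players need not balance their weights. The rescaling used next is a familiar device; a weighted norm serves a similar purpose in \cite{Nguyen}.

\begin{corollary}
Theorem~\ref{th1} remains true when (\ref{alg1}) uses $\bar a_{ij}$ in place of $a_{ij}$, provided that $(\varepsilon,\iota)$ is replaced by $(\varepsilon\min_i\omega_i,\ \iota\max_i\omega_i)$ in $\kappa_0$ and $\lambda$, and $\varsigma$ is multiplied by $\max_i\omega_i/\min_i\omega_i$.
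\end{corollary}
\begin{IEEEproof}
Let $\Omega=\mathrm{diag}\{\omega_iI_{n_i}\}$. The vectors $\Omega^{-1/2}\bx^i$ obey (\ref{alg1}) with the weights $a_{ij}$, the rates $s_i/\omega_i\ge s_i$, and the map $\Omega^{1/2}F(\Omega^{1/2}\,\cdot)$. This map satisfies Assumption~\ref{A3} with the stated constants. Repeat the proof of Theorem~\ref{th1} and return to the original norm.
\end{IEEEproof}

\subsection{Channel-Bounded Attacks and Minimal Memory}
A channel-bounded attack can stop (\ref{alg1}) forever, by jamming two incoming channels of one player in turn. The next theorem determines how many registers are needed to withstand all channel-bounded attacks.

\begin{theorem}\label{th2}
Let Assumption~\ref{A1} hold.

(1) There are a design with $m(\cG)$ registers and a number $\Gamma'$, both depending only on $\cG$, such that (\ref{UEC}) holds for every game satisfying Assumptions~\ref{A2} and \ref{A3}, every $\kappa\ge10\Gamma'\kappa_0$ and every channel-bounded attack. In this design each player uses only the status of its own incoming channels.

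(2) Let $\iota>\sqrt2\,\varepsilon$. For every design with fewer than $m(\cG)$ registers there is a quadratic game with scalar actions, satisfying Assumptions~\ref{A2} and \ref{A3}, with the following property. For every sufficiently large $\kappa$, some periodic channel-bounded attack and some initial state give $V(t)\not\to0$.
\end{theorem}

\begin{IEEEproof}
\textbf{Step i): the design.}
Choose a strongly connected spanning subgraph with $m(\cG)$ edges, and balanced positive weights $a'_{ij}$ on it. Let $d_i=\sum_ja'_{ij}$. For each edge $(j,i)$ of the subgraph, player $i$ owns a register $z^{ij}$ and runs
\begin{equation}\label{alg2}
\dot z^{ij}=\sigma_{ij}(t)\big[-G_i(z^{ij})-\kappa d_i(z^{ij}-\bx^j)\big],\qquad \bx^i=\sum_j\frac{a'_{ij}}{d_i}z^{ij}.
\end{equation}
It transmits the single vector $\bx^i$ and plays $\mathcal R_i\bx^i$.

Let $g_l$ be the vectors of Lemma~\ref{poisson} for the weights $a'_{ij}$. Take $\pi=o$, and assign to the register $z^{ij}$ the value
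\[
h_l(i,j)=g_l(j)+(\ind{i=l}-1/N)/d_i .
\]
The equation for $g_l$ says that $\sum_p(a'_{jp}/d_j)h_l(j,p)=g_l(j)$. The left side of the equality in (\ref{P}) is therefore $\sigma_{ij}d_i(h_l(i,j)-g_l(j))=\sigma_{ij}(\ind{i=l}-1/N)$, as required. Let $\Gamma'$ be the least constant for which the inequality in (\ref{P}) holds. Part (1) follows from Proposition~\ref{key} and Lemma~\ref{clock}, with $d=\kappa\max_id_i$ and $p=\lfloor(t-t_0)/\Delta\rfloor$.

\textbf{Step ii): attacks that exclude a player.}
Now let $|\cU|<m(\cG)$. For $c\in\cE$, let $\sigma^c$ be the state in which only the channel $c$ is open. Our attacks use only these states. Draw an arc $u\to v$ if $q_{uv}(\sigma^c)>0$ for some $c$. The registers of a strongly connected component with no outgoing arc evolve autonomously. It suffices to show that they fail to converge, so we replace $\cU$ by such a component.

Suppose that some player $i$ owns no register $u$ with $s_u(\sigma^c)>0$ for some $c$. Take $F(x)=\varepsilon x$ and open the channels in turn. If the $i$th components of all registers start at $1$, they stay there, and we are done.

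Otherwise, choose for each $i$ a register $u_i$ owned by $i$ and a channel $c_i$ with $s_{u_i}(\sigma^{c_i})>0$. Choose a spanning tree of $\cU$ directed toward $u_i$. For each of its $|\cU|-1$ arcs, choose a channel $c$ such that the arc is present under $\sigma^c$. Let $C_i$ consist of these channels and $c_i$. Then $|C_i|\le|\cU|<m(\cG)$.

Let $q^{(i)},s^{(i)}$ be the averages of $q(\sigma^c),s(\sigma^c)$ over $c\in C_i$. In the digraph of $q^{(i)}$ every register has a path to $u_i$. So the set $K_i$ of registers reachable from $u_i$ is strongly connected, has no outgoing arc, and is reachable from every register. Put
\[
S_i=\{o(u):u\in K_i,\ s^{(i)}_u>0\},
\]
so that $i\in S_i$. An arc of $q^{(i)}$ between different owners uses a channel of $C_i$. If $S_i=\cV$, then $(\cV,C_i)$ would be strongly connected, contrary to $|C_i|<m(\cG)$. Hence $S_i\ne\cV$ for all $i$.

Choose $p$ with $|S_p|$ largest, and choose $j\notin S_p$. Since $j\in S_j$, maximality gives some $i\in S_p\setminus S_j$. Thus in $K_p$ player $i$ does gradient play and player $j$ does not, while in $K_j$ the opposite holds.

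\textbf{Step iii): the game.}
Let $b=\sqrt{\iota^2-\varepsilon^2}>\varepsilon$, and take
\[
J_i=\tfrac\varepsilon2x_i^2+bx_ix_j,\qquad J_j=\tfrac\varepsilon2x_j^2-bx_ix_j,\qquad J_l=\tfrac\varepsilon2x_l^2\quad(l\ne i,j).
\]
Assumptions~\ref{A2} and \ref{A3} hold and $x^*=0$. The vectors $\xi,\zeta\in\mathbb R^{\cU}$ of $i$th and $j$th components form a closed linear system. Let $\mathcal M_p$ and $\mathcal M_j$ be its matrices for the coefficients $(q^{(p)},s^{(p)})$ and $(q^{(j)},s^{(j)})$.

Consider the flow of $\mathcal M_p$. On $K_p$ the components of $\zeta$ run pure consensus. They tend to $\mu_p^T\zeta(0)$, where $\mu_p$ is a probability vector that is supported on $K_p$ and does not depend on $\kappa$. By the second fact in Section II-C, the components of $\xi$ on $K_p$ then tend to $-(b/\varepsilon)\mu_p^T\zeta(0)$. As $\kappa\to\infty$, the diagonal block of $\mathcal M_p/\kappa$ outside $K_p$ tends to the corresponding block of pure consensus, which is Hurwitz by the third fact. The steady state of that limiting system extends constant values on $K_p$ to all registers. Consequently, for large $\kappa$ the limit $P_p=\lim_{t\to\infty}e^{t\mathcal M_p}$ exists, and
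\[
P_p(\xi,\zeta)=(\mu_p^T\zeta)\,w_p(\kappa),\qquad \lim_{\kappa\to\infty}w_p(\kappa)=\big(-\tfrac b\varepsilon1_{|\cU|},\,1_{|\cU|}\big).
\]
In the same way, $P_j=\lim_{t\to\infty}e^{t\mathcal M_j}$ satisfies
\[
P_j(\xi,\zeta)=(\mu_j^T\xi)\,w_j(\kappa),\qquad \lim_{\kappa\to\infty}w_j(\kappa)=\big(1_{|\cU|},\,\tfrac b\varepsilon1_{|\cU|}\big).
\]
So $P_jP_p$ has rank at most one, and its trace tends to $-b^2/\varepsilon^2<-1$.

\textbf{Step iv): the attack.}
Fix any sufficiently large $\kappa$. By Step iii), $e^{t\mathcal M_j}e^{t\mathcal M_p}$ has spectral radius above one for some $t$. By the Lie product formula, this matrix is a limit of transition matrices obtained by cycling rapidly through the states $\sigma^c$, first with $c\in C_p$ and then with $c\in C_j$. One such schedule therefore has spectral radius above one. This persists if we append a sufficiently short visit to every $\sigma^c$, $c\in\cE$. Repeating the schedule gives a periodic attack under which some solution is unbounded. Every channel is open for a positive time in each period, so the attack is channel-bounded.
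\end{IEEEproof}

\begin{remark}
Step i) works for any strongly connected spanning subgraph, so a design with at most $2N-2$ registers is easy to find. Part (2) allows every player to know the current status of all channels. It is a statement about Definition~\ref{design} at high gain. It does not cover negative weights, or protocols with discrete control states such as synchronizers \cite{Awerbuch}.
\end{remark}

\subsection{Cut-Bounded Attacks}
A cut-bounded attack may destroy some channels permanently. We now let player $i$ own $N$ registers $z^{i1},\dots,z^{iN}$, play $\mathcal R_iz^{ii}$, and run
\begin{equation}\label{alg3}
\dot z^{ii}=-G_i(z^{ii})-\kappa(z^{ii}-z^{i,i-1}),\qquad
\dot z^{il}=-\kappa\sum_{j\in\mathcal N_i}\sigma_{ij}(t)(z^{il}-z^{jl})\quad(l\ne i),
\end{equation}
where $i-1$ is read modulo $N$. The registers with second index $l$ relay the estimate of player $l$ to player $l+1$ over whichever channels are open.

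\begin{theorem}\label{th3}
Let Assumptions~\ref{A1}--\ref{A3} hold.

(1) If $\kappa\ge3\sqrt N\kappa_0$, then law (\ref{alg3}) satisfies $V(t)\le1.4\,V(t_0)$ for $t\ge t_0$ under every attack. It satisfies (\ref{UEC}) under every cut-bounded attack.

(2) If some design, with some gain, satisfies (\ref{UEC}) under a given attack, then that attack is cut-bounded.
\end{theorem}

\begin{IEEEproof}
\textbf{Step i): the condition (\ref{P}).}
Put $\pi(i,l)=l$ and
\begin{equation}\label{ring}
h_p(i,l)=\frac{N-1}{2N}-\frac{(l-p)\bmod N}{N}.
\end{equation}
For $l\ne i$ both sides of the equality in (\ref{P}) vanish. For $l=i$ both equal $\ind{i=p}-1/N$. The sum of squares in (\ref{P}) is $(N^2-1)/(12N)$, so we may take $\Gamma=\sqrt{N/12}$. Since $10/\sqrt{12}<3$, Proposition~\ref{key} applies and gives $V(t)\le1.4\,V(t_0)$.

\textbf{Step ii): the clock.}
Let the attack be cut-bounded. Divide the time of the walk into windows of length $\Delta$, and put $\theta=e^{-\kappa N\Delta}\min\{1,\kappa/N^2\}$. The total jump rate is at most $\kappa N$, so the walk stays in place throughout a window with probability at least $\theta$.

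Start the walk at $(i,l)$. We construct sets $\{i\}=S_0\subseteq S_1\subseteq\cdots$ such that, for each $j\in S_r$, the walk is at $(j,l)$ after $r$ windows with probability at least $\theta^r$. If $l\in S_r$, put $S_{r+1}=S_r$. Otherwise $S_r\ne\cV$, and in the next window some channel from a player $j'\notin S_r$ to a player $j\in S_r$ is open for a time of at least $1/N^2$. Since $j\ne l$, a walk at $(j,l)$ makes exactly one jump in that window, to $(j',l)$, with probability at least $\theta$. Put $S_{r+1}=S_r\cup\{j'\}$.

It follows that $l\in S_{N-1}$. With probability at least $\theta^N$ the walk spends the whole $N$th window at $(l,l)$, where its clock gains $\Delta>1$. This holds for every starting register and time. The Markov property gives
\[
\EE e^{-\lambda\tau_T}\le\big(1-\theta^N(1-e^{-\lambda})\big)^{\lfloor T/(N\Delta)\rfloor},
\]
and (\ref{UEC}) follows from (\ref{keybound}).

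\textbf{Step iii): necessity.}
Suppose that (\ref{UEC}) holds for some design, and fix $\emptyset\ne S\subsetneq\cV$. Fix actions outside $S$ that differ from those of $x^*$. The map $(F_i)_{i\in S}$ is strongly monotone and Lipschitz in the remaining actions. So there is $y\ne x^*$ with $F_i(y)=0$ for all $i\in S$.

Start all registers at $y$ at an arbitrary time $t_0$, and let $\rho(t)=\max_{o(u)\in S}\|z^u(t)-y\|$. Choose $T_1$ with $Ce^{-\eta T_1}\le1/4$. Then $\rho(t_0+T_1)\ge\|y-x^*\|/2$.

Let $\chi(t)$ indicate that some channel from $\cV\setminus S$ to $S$ is open. All registers stay within $\sqrt C\|y-x^*\|$ of $x^*$, and $G_i(y)=0$ for $i\in S$. Hence (\ref{sys}) gives $\rho(t)\le\int_{t_0}^t(c_1\rho+c_2\chi)$, with constants $c_1,c_2>0$ that do not depend on $t_0$. By Gr\"onwall's inequality,
\[
\|y-x^*\|/2\le c_2e^{c_1T_1}\int_{t_0}^{t_0+T_1}\chi(t)\,dt .
\]
So there is $\delta\in(0,T_1)$ such that the cut is open for a time of at least $\delta$ in every interval of length $T_1$. This gives (\ref{eq:dur}) with $T_0=\delta$ and $1/T_a=1-\delta/T_1$.
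\end{IEEEproof}

\section{Examples}

\begin{example}[Directed Cycle]
On a directed cycle with weights $a_{ij}=1$, the vectors of Lemma~\ref{poisson} are given by (\ref{ring}). Thus $\Gamma_{\cG}^2=(N^2-1)/(12N)$, whereas $1/\lambda_2=1/(1-\cos(2\pi/N))\ge N^2/(2\pi^2)$. The gain required by Theorem~\ref{th1} is of order $\sqrt N\kappa_0$, and that required in \cite{FH} is of order $N^2\kappa_0$. The former is the smaller one for all $N\ge15$.
\end{example}

\begin{example}[Energy Consumption Game]
Consider the five-player game of \cite{YeHu,FH}, with $J_i=(x_i-b_i)^2+(0.1\sum_jx_j+10)x_i$, on the same cycle. Here $\varepsilon=2.1$ and $\iota=2.6$. By Remark~\ref{rem:FH}, the theorem of \cite{FH} covers only duration ratios below $0.14$, whatever the gain. Theorem~\ref{th1} covers all ratios below one once $\kappa\ge37$. For $\kappa=111$ we have $k>30$. A network-bounded attack of any frequency with ratio $0.9$ then leaves the rate $\eta>0.067$.
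\end{example}

\section{Conclusion}
For strongly monotone Lipschitz games on strongly connected digraphs, a local holding rule makes consensus-based gradient play converge exponentially under DoS attacks of any frequency and any duration ratio below one. The gain does not depend on the attack. Within the class of consensus--gradient designs at high gain, and for condition numbers above $\sqrt2$, channel-bounded attacks require exactly $m(\cG)$ registers. With $N^2$ registers, uniform exponential convergence holds under the weakest attack condition that any design in the class admits. We have not determined whether fewer than $N^2$ registers suffice for this, nor the best constant in the gain condition.

\end{document}
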